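# THE PRICE OF NOT KNOWING THE COSTS IN THE KANBAN SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The deterministic model of Bitran and Chang allocates Kanbans to the $N$ upstream stages of a capacitated assembly tree, weighting each stage by the value accumulated in its item. We ask how much is lost if the Kanbans must be chosen knowing only that each item is worth at least as much as its components. In the container-for-container mode with capacities constant over time, nothing is lost: one allocation, found in a single pass, is optimal for all such costs. With nested container sizes and constant capacities, the loss is at most a factor of 2. The worst-case factor is $\Theta(\sqrt N)$ when either of these two assumptions is dropped, and $\Theta(N)$ when both are.

## 1. INTRODUCTION

In a Kanban system, a stage may fill a container only when it holds a free card. A card is freed when the succeeding stage opens a container. Management therefore controls inventory through one decision, the number of cards at each stage. This decision involves trade-offs, since a card added at one stage can often be saved at another.

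### 1.1 Summary of the Role of Costs

Bitran and Chang [3, 4] resolve the trade-offs with an integer program. Its constraints use data observable on the shop floor: capacities, container sizes, initial stocks and the final assembly schedule. Its objective uses the manufacturing cost accumulated in a container of each item. These costs are less reliable, since they change with prices and with the rules for assigning overhead.

One property of accumulated costs survives all such changes: an item is worth at least as much as its components. We ask whether this is all that a manager needs to know.

### 1.2 Purposes of the Paper

Work on the deterministic problem has sought a good allocation for given costs; see the survey of Akturk and Erhun [1]. Bitran and Chang reduce their container-for-container mode to a mixed integer program with $N$ integer variables. Bard and Golany [2] give a mixed integer model for several products. Moeeni and Chang [12] give a heuristic, and Li and Co [11] a dynamic program. As we recall them, the last two papers assume unlimited capacity, and we claim no priority for that special case of our algorithm. For stochastic serial lines, Tayur [13] proves dominance relations between allocations with respect to throughput.

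Solutions that are good for many objectives at once have been studied by Kumar and Kleinberg [10], Goel and Meyerson [8], and Gupta, Moondra and Singh [9]. Their objectives are symmetric norms, whereas ours depend on the position of a stage in the tree. We know of no earlier treatment of this question for Kanban systems.

We have two aims. The first is to show that, with constant capacities, the container-for-container model can be solved exactly in $O(NT^2)$ operations without reading the costs. Here $T$ is the number of periods, and the schedule, tree and initial stocks are arbitrary. The second is to determine the worst-case factor lost by the best cost-independent allocation in the rest of the model. The results are as follows, with terms defined in Section 2.

| Containers | Steady capacities | Time-varying capacities |
|---|---|---|
| Container-for-container | $1$ | $\Theta(\sqrt N)$ |
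| Nested | between $9/8$ and $2$ | $\Theta(\sqrt N)$ |
| Arbitrary | $\Theta(\sqrt N)$ | $\Theta(N)$ |

The upper bounds hold for all assembly trees. The lower bounds hold already for serial lines.

## 2. MODEL DESCRIPTION

The stages $0,1,\dots,N$ form a tree whose root $0$ is final assembly. Stage $n\ge1$ supplies stage $s(n)<n$, and $P(n)$ is the set of immediate suppliers of $n$. The *route* of $n$ is $R(n)=\{n,s(n),s(s(n)),\dots\}\setminus\{0\}$. We put $R(0)=\emptyset$ and $d_n=|R(n)|$.

**Parameters**

- $\alpha^n$: the size of a container of item $n$, a positive integer.
- $e^n$: the units of item $n$ in one unit of item $s(n)$, a positive integer. We write $E^n=e^n\alpha^{s(n)}/\alpha^n$.
- $\beta^n_t$: the capacity of stage $n$ in period $t$, a whole number of containers.
- $V^n$, $W^n$: the initial numbers of full containers and of loose units, with $0\le W^n<\alpha^n$.
- $D_t$: the whole number of final containers required in periods $1,\dots,t$. We put $D_0=D_{-1}=0$.

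**Variables**

- $U^n$: the number of Kanbans injected at stage $n$. The vector $U$ is an *allocation*.
- $S^n_t$: the number of containers filled at stage $n$ in periods $1,\dots,t$, with $S^n_0=0$ and $S^0_t=D_t$.

Fix $0<\epsilon<\min_n 1/\alpha^n$. By [3, Theorem 3.1], the allocations under which the Kanban system meets the schedule are exactly those feasible in the following program:

$$\text{minimize}\quad Z(U,C)=\sum_{n=1}^N C^n\,[\,U^n+V^n+1-1/\alpha^n\,]$$

subject to, for $1\le n\le N$ and $1\le t\le T$,

$$W^n/\alpha^n+V^n+S^n_t-E^nS^{s(n)}_t\ge0, \tag{2.1}$$

$$U^n-S^n_t+E^nS^{s(n)}_{t-1}-W^n/\alpha^n+1-\epsilon\ge0, \tag{2.2}$$

$$S^n_t-S^n_{t-1}\in\{0,\dots,\beta^n_t\},\qquad U^n\in\{0,1,\dots\}. \tag{2.3}$$

We assume that the program is feasible. A cost vector $C$ is *accumulated* if

$$C^n\ge\sum_{k\in P(n)}E^kC^k\qquad(n=1,\dots,N).$$

Let $Z^*(C)$ be the optimal value. The *price of not knowing the costs* is

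$$\rho=\min_{U\text{ feasible}}\ \ \sup_{C\ne0\text{ accumulated}}\ \frac{Z(U,C)}{Z^*(C)}.$$

Capacities are *steady* if $\beta^n_t=\beta^n$ for all $n$ and $t$; they may differ between stages. Containers are *nested* if every $1/E^n$ is an integer, or if every $E^n$ is an integer. The first alternative is the one-container-for-multiple-containers mode of [3]. The *container-for-container* mode has $E^n=1$ for all $n$.

We make two normalizations, neither of which restricts our upper bounds.

First, define the quotas $Q^0=D_T$ and $Q^n=\max\{0,\lceil E^nQ^{s(n)}-V^n-W^n/\alpha^n\rceil\}$. Every feasible solution has $S^n_T\ge Q^n$, and equality can be arranged at all stages without changing $U$ [3, end of Section 3.1]. Hence the stages with $Q^n=0$ can be given $U^n=0$ and deleted. They add only a nonnegative constant to the objective. We assume $Q^n\ge1$ for all $n$.

Second, if every $1/E^n$ is an integer, $W^n/\alpha^n$ can be rounded down to a multiple of $E^n$ without changing the feasible set [3, Theorem 4.2]. If every $E^n$ is an integer, integrality shows that $W^n$ has no effect on (2.1) or (2.2), so it can be set to zero. We make these changes whenever containers are nested.

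## 3. MODEL SOLUTION

### 3.1 Transformation

We measure stocks in containers of final product, using the echelon accounting of Clark and Scarf [5]. Put

$$g_0=1,\qquad g_n=g_{s(n)}/E^n,\qquad I^n=g_n(V^n+W^n/\alpha^n),\qquad B^n(U)=g_n(U^n+V^n+1-1/\alpha^n).$$

For a vector $K$, write $\pi_n(K)=\sum_{j\in R(n)}K^j$, and let $v^n=\pi_n(I)$.

A *plan* is a real array $y$ with $y^0_t=D_t$ and, for $n\ge1$,

$$y^n_0=v^n,\qquad 0\le y^n_t-y^n_{t-1}\le g_n\beta^n_t,\qquad y^n_t\ge y^{s(n)}_t .$$

It is *integral* if $y^n_t\in v^n+g_n\mathbb Z$ throughout. Pointwise minima and maxima of finitely many (integral) plans are (integral) plans. Define

$$b^n(y)=\max_{1\le t\le T}\big(y^n_t-y^{s(n)}_{t-1}\big),\qquad m_n=\min_{U\text{ feasible}}\pi_n(B(U)).$$

**Lemma 3.1** An allocation $U$ is feasible if and only if $b(y)\le B(U)$ for some integral plan $y$. For feasible $U$,

$$\sup_{C\ne0\text{ accumulated}}\frac{Z(U,C)}{Z^*(C)}=\max_{n\ge1}\frac{\pi_n(B(U))}{m_n}.$$

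**Lemma 3.2** Let $y$ be a plan. If $y$ is integral, or if containers are nested, there is a feasible $U$ such that $B(U)\le b(y)+B(U')$ for every feasible $U'$. In particular, $\pi_n(B(U))\le\pi_n(b(y))+m_n$ for all $n$.

(Appendix 1 proves both lemmas.)

We record some elementary bounds. For any plan, $b^n(y)$ is at least $I^n$, and at least every one-period increment of $y^n$ and of $y^{s(n)}$. Since all quotas are positive,

$$b^n(y)\ge\lambda^n:=\max\{g_n,g_{s(n)}\}\quad\text{for integral }y. \tag{3.1}$$

Thus $m_n\ge\pi_n(\lambda)\ge1$. Also, $m_n$ is nondecreasing in the upstream direction. Finally, every plan satisfies

$$D_t\le y^n_t\le D_{t-1}+\pi_n(b(y)),\qquad b^n(y)\le\max_t\,(y^n_t-D_{t-1}). \tag{3.2}$$

The upper bound on $y^n_t$ follows by summing along $R(n)$.

### 3.2 The General Case

For an arbitrary upward-closed feasible set, the ratio in Lemma 3.1 could not be bounded in terms of $N$. Two stages in series with minimal vectors $B=(1,a^2)$ and $B=(a,1)$ would give a ratio near $a$. The Kanban dynamics exclude this.

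**Theorem 3.1** Every instance has $\rho\le1+\max_n d_n\le N+1$. There are serial instances with $\rho\ge(1/4-o(1))N$.

(The upper bound is proved in Appendix 1. Example 1 gives the lower bound.)

All our examples have $s(n)=n-1$, $e^n=1$, $\alpha^0=1$ and no initial stock, so that $g_n=\alpha^n$. Unless stated otherwise, containers have size 1, and capacities are steady and large enough for the plans displayed. At a stage with unit containers, $B^n=U^n$. At a stage with containers of size $G$, one Kanban gives $B^n=2G-1$.

**Example 1** Let $M=N^2$, $G=T=N^4$ and $p=\lceil N/4\rceil$. The only demand is $M$ units in period $T$. Stage $p$ has containers of size $G$ and is closed in periods $2,\dots,T-1$.

The *early plan* has $y^n_t=\min\{t,M\}$ for $n<p$, and $y^n_t=G$ for $n\ge p$ and $t\ge1$. It has $b^1=M$ and $b^n=1$ for $1<n<p$. Hence $m_{p-1}\le M+N$.

In the *late plan*, stages $n>p$ make one unit per period. In period $T$, stage $p$ makes $G$ units and stages $n<p$ make $M$ units. Here $b^n=M$ for $n<p$, $b^p=b^{p+1}=G$, and $b^n=1$ otherwise. Hence $m_N\le3G+NM$.

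Now take any integral plan. If $y^p_1=0$, stages $n<p$ make nothing before period $T$, so $\pi_{p-1}(b)\ge(p-1)M$. Otherwise all stages $n\ge p$ make at least $G$ units in period 1, so $\pi_N(b)\ge(N-p)G$. In either case the ratio in Lemma 3.1 is at least $(1/4-o(1))N$. □

## 4. MODEL SPECIALIZATION

Example 1 combines a shutdown with an ill-matched container. We first remove both features, and then each separately. Throughout, $\theta=\lceil\sqrt N\rceil$.

### 4.1 Steady Capacities and Nested Containers

For steady capacities, put $\gamma^n=g_n\beta^n$. The *conditions of stage $n$* on a vector $K$ are $K^n\ge I^n$ and

$$v^j+D_\tau+\pi_n(K)-\pi_j(K)+\ell\min\{\gamma^n,K^n\}\ \ge\ D_{\tau+d_n-d_j+\ell}. \tag{4.1}$$

Here $j$ ranges over $R(n)\cup\{0\}$. The integers $\tau,\ell\ge0$ satisfy $\tau+d_n-d_j+\ell\le T$, with $\tau=0$ unless $j=0$. These conditions involve only stage $n$ and stages downstream of it, which permits the following algorithm.

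(Step 0) Set $n\leftarrow1$.

(Step 1) With $\hat K^1,\dots,\hat K^{n-1}$ fixed, let $\hat K^n$ be the least number satisfying the conditions of stage $n$. In the *integer version*, take the least such integer.

(Step 2) Stop if $n=N$. Otherwise increase $n$ by one and repeat Step 1.

As a condition on $K^n$, (4.1) has the form $aK^n+\ell\min\{\gamma^n,K^n\}\ge\delta$ with $a\in\{0,1\}$. This is the pair of linear inequalities $(a+\ell)K^n\ge\delta$ and $aK^n+\ell\gamma^n\ge\delta$. Each stage has $O(T^2)$ such conditions, so the algorithm takes $O(NT^2)$ arithmetic operations.

**Theorem 4.1** Assume steady capacities.

(a) In the container-for-container mode, let $\hat K$ be the output of the integer version. Then $U=\hat K-V$ is optimal for every accumulated cost vector. Thus $\rho=1$.

(b) If containers are nested, then $\rho\le2$.

The theorem rests on the next lemma, which allows any container sizes.

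**Lemma 4.1** Assume steady capacities. There is a plan with $b(y)\le K$ if and only if $K$ satisfies the conditions of every stage. The algorithm returns such a vector, and $\pi_n(\hat K)\le\pi_n(K)$ for every such $K$ and every $n$. The integer version has the same property among integer vectors.

(See Appendix 2 for Lemma 4.1 and Theorem 4.1.)

**Example 2** Let $N=2$ and $T=4$, with demands $0,0,4,4$. The conditions reduce to $U^1\ge4$, $U^2\ge2$ and $U^1+U^2\ge8$. The minimal allocations are $(4,4)$, $(5,3)$ and $(6,2)$. Cards can thus be traded between the stages, but a downstream card never saves more than one upstream card. The algorithm returns $(4,4)$, which is optimal whenever $C^1\ge C^2\ge0$.

Now let $\alpha^2=2$, so that $B^2=2U^2+1$. The three inequalities remain necessary for $B$. The allocation $(4,2)$ is feasible with $y^1=y^2=D$. The allocation $(5,1)$ is feasible with $y^1=(2,4,5,8)$ and $y^2=(2,4,6,8)$. These are therefore the minimal allocations. Their route sums are $(4,9)$ and $(5,8)$, so $\rho=9/8$. □

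### 4.2 Nested Containers

**Theorem 4.2** If containers are nested, then $\rho\le28\theta+13$ for arbitrary capacities. An allocation meeting this bound can be found in polynomial time. There are serial container-for-container instances with $\rho\ge(1/2-o(1))\sqrt N$.

(The upper bound is proved in Appendix 3.)

The construction starts from a best plan for each route. It raises each of these plans by a suitable offset and follows their lower envelope. The offsets ensure that few of the plans affect any one route.

**Example 3** In Example 1, take instead $G=T=M=N^2$, $p=\lceil\sqrt N\rceil$ and $\alpha^p=1$. The same two plans give $m_{p-1}\le M+N$ and $m_N\le(p+1)M+N$.

For any plan, let $x=y^p_1=y^p_{T-1}$. Then $b^n\ge M-x$ for $n<p$, and $b^n\ge x$ for $n\ge p$. Consequently

$$M=(M-x)+x\le\rho\left[\frac{M+N}{p-1}+\frac{(p+1)M+N}{N-p}\right],$$

which gives $\rho\ge(1/2-o(1))\sqrt N$. One shutdown at one stage is thus enough to destroy Theorem 4.1. □

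### 4.3 Steady Capacities

**Theorem 4.3** If capacities are steady, then $\rho\le28\theta+12$ for arbitrary container sizes. There are serial instances with steady capacities and $\rho\ge(1/6-o(1))\sqrt N$.

(The upper bound is proved in Appendix 4. That proof shows existence only.)

**Example 4** Let $r\ge2$ be the largest integer with $r(r+1)\le N$. Starting from stage 1, form $r$ consecutive blocks. Block $i$ has a *head* with containers of size $G_i=r^{2i}$, followed upstream by $r$ stages with unit containers, the last of which is $q_i$. Any remaining stages lie further upstream. Let $T=r$, with a demand of one unit in period $T$.

Fix $i$, and let every stage of each block $j$ make $G_j$ units, and every remaining stage $G_r$ units. Stages upstream of block $i$ produce in period 1. The unit stages of block $i$ make $G_i/r$ units per period. All other stages produce in period $T$. This plan shows that

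$$m_{q_i}\le4G_i+(r+2)\sum_{j<i}G_j\le6G_i .$$

In any integral plan, let $t_i$ be the first period in which head $i$ produces, and put $t_{r+1}=1$. Since $r\ge t_1\ge\dots\ge t_{r+1}=1$, we have $t_i=t_{i+1}$ for some $i$. Every unit stage of that block makes at least $G_i$ units in period $t_i$. Hence $\pi_{q_i}(b)\ge rG_i$, and $\rho\ge r/6$. □

## 5. CONCLUSION

In the container-for-container mode with steady capacities, an optimal Kanban allocation requires neither the values of the accumulated costs nor integer programming. Time-varying capacities and arbitrary containers each raise the worst-case price of not knowing the costs to order $\sqrt N$. Together they raise it to order $N$.

Our constants are not sharp, and for plants of ordinary depth Theorem 3.1 gives a smaller bound than Theorems 4.2 and 4.3. The exact constant in Theorem 4.1(b) remains to be found, as does the price in distribution-type settings.

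## APPENDIX 1: Proofs for Section 3

**[Proof of Lemma 3.1]** Substitute $y^n_t=v^n+g_nS^n_t$. Constraints (2.1) and (2.3) then say that $y$ is an integral plan. All terms of (2.2) other than $\epsilon$ are multiples of $1/\alpha^n$, so $\epsilon$ may be replaced by $1/\alpha^n$. Constraint (2.2) then reads $y^n_t-y^{s(n)}_{t-1}\le B^n(U)$.

Let $h_n=(C^n-\sum_{k\in P(n)}E^kC^k)/g_n$. Then $C^n/g_n=\sum_{k:\,n\in R(k)}h_k$. The accumulated vectors $C$ correspond exactly to the vectors $h\ge0$, and

$$Z(U,C)=\sum_n h_n\,\pi_n(B(U)).$$

Since $Z^*(C)\ge\sum_nh_nm_n$, the supremum is at most the stated maximum. Unit vectors $h$ give equality. □

**[Proof of Lemma 3.2]** If $y$ is integral, $b^n(y)/g_n$ is a multiple of $1/\alpha^n$ and is at least $V^n$. Taking $U^n=\lfloor b^n(y)/g_n\rfloor-V^n$ gives

$$b^n(y)\le B^n(U)\le b^n(y)+g_n(1-1/\alpha^n). \tag{A.1}$$

The last term is at most $B^n(U')$, as required.

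For nested containers, we round the cumulative productions $S^n_t=(y^n_t-v^n)/g_n$, following [3, Appendices 2 and 4]. Rounding them all up, or all down, preserves the integer capacity bounds.

If every $1/E^n$ is an integer, round up. The number $(W^n/\alpha^n+V^n+\lceil S^n_t\rceil)/E^n$ is an integer not below $S^{s(n)}_t$, so (2.1) is preserved. If every $E^n$ is an integer, round down. The number $E^n\lfloor S^{s(n)}_t\rfloor-V^n$ is an integer not above $S^n_t$, so (2.1) is again preserved.

In both cases we obtain an integral plan $\bar y$ with $b^n(\bar y)\le b^n(y)+\lambda^n$. Moreover, $\lambda^n/g_n=\max\{1,E^n\}$ is an integer, so (3.1) forces $U'^n+V^n\ge\lambda^n/g_n$. Hence $B^n(U')\ge\lambda^n+g_n(1-1/\alpha^n)$. Now apply (A.1) to $\bar y$. □

**[Proof of the upper bound in Theorem 3.1]** For each $k$, take an integral plan with $\pi_k(b)\le m_k$, and let $y$ be the pointwise minimum of these plans. By (3.2), $b^n(y)\le m_n$ for every $n$. Hence $\pi_q(b(y))\le d_qm_q$ for every $q$. Lemmas 3.2 and 3.1 finish the proof. □

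## APPENDIX 2: Proofs of Lemma 4.1 and Theorem 4.1

We first describe certificates of infeasibility. They adapt the usual shortest-path criterion for difference constraints. Assume steady capacities, and fix $K\ge I$.

In the *rounded* version, $[x]_n$ is the least member of the grid $v^n+g_n\mathbb Z$ that is at least $x$. In the *unrounded* version, $[x]_n=x$. A *trace for $K$* starts at a state $(0,t,D_t)$ and makes finitely many moves of the following kinds:

- *up:* $(n,t,x)\to(k,t,[x]_k)$, where $k\in P(n)$;
- *wait:* $(n,t,x)\to(n,t-1,x-\gamma^n)$;
- *down:* $(n,t,x)\to(s(n),t-1,[x-K^n]_{s(n)})$.

The last two require $n,t\ge1$. Every move is nondecreasing in $x$. A trace *fails* if it ends at $(0,t,x)$ with $x>D_t$, or at $(n,0,x)$ with $x>v^n$.

**Lemma A** There is a plan with $b(y)\le K$ if and only if no unrounded trace fails. There is an integral plan with $b(y)\le K$ if and only if no rounded trace fails.

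**[Proof]** Given such a plan, induction shows that $y^n_t\ge x$ at every state. So no trace fails.

Conversely, put $z^0_t=D_t$ and $z^n_0=v^n$. For increasing $t$ and decreasing $n$, define

$$z^n_t=\min\Big\{z^n_{t-1}+\gamma^n,\ \ z^{s(n)}_{t-1}+K^n,\ \ \min_{k\in P(n)}z^k_t\Big\},$$

rounding down to the grid in the rounded version. By induction in the same order, every term is at least $z^n_{t-1}$; for the middle term at $t=1$, this uses $K\ge I$. Thus $z$ is a plan of the required kind unless $z^n_t<D_t$ for some $n\in P(0)$ and some $t$.

In that case, start at $(0,t,D_t)$ and move up to $n$, so that $x>z^n_t$. While $n,t\ge1$, the number $x$ exceeds one of the terms of the minimum. (In the rounded version this holds because $x$ lies on the grid.) The corresponding move preserves $x>z$. The process ends with $n=0$ or $t=0$, and the trace fails. □

**[Proof of Lemma 4.1]** Let $y$ be a plan with $b(y)\le K$. Then $K\ge I$. For the indices in (4.1) we have $y^j_\tau=v^j+D_\tau$. Applying the definition of $b$ along the route gives

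$$y^n_{\tau+d_n-d_j}\le y^j_\tau+\pi_n(K)-\pi_j(K).$$

In each of the next $\ell$ periods, $y^n$ grows by at most $\min\{\gamma^n,K^n\}$. Since $y^n\ge D$, (4.1) follows.

Conversely, suppose that all the conditions hold. Take an unrounded trace, with at least one move, from $(0,t,D_t)$ to $(i,\tau,x)$, where $i=0$ or $\tau=0$. Among the nonzero stages it visits, choose $n$ with the least value of $c=\min\{\gamma^n,K^n\}$. Let $j$ be the most upstream stage common to $R(n)\cup\{0\}$ and $R(i)\cup\{0\}$. If $j\ne0$, then $i\ne0$ and so $\tau=0$.

To pass from $n$ to $i$, the trace must move down from every stage of $R(n)\setminus R(j)$. Select one such move for each of these stages. Each of the other $\ell=t-\tau-(d_n-d_j)$ waits and down moves lowers $x$ by at least $c$. By (4.1),

$$x\le D_t-\pi_n(K)+\pi_j(K)-\ell c\le v^j+D_\tau\le v^i+D_\tau .$$

So no trace fails, and Lemma A supplies a plan.

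The rest is a least-element argument of the kind studied by Cottle and Veinott [6]. Take the route sums $\pi_n$ as variables, so that $K^n=\pi_n-\pi_{s(n)}$. Each condition of stage $n$ is preserved when $\pi_n$ increases, and also when any $\pi_j$ with $j\in R(s(n))$ decreases.

Let $K$ satisfy all the conditions. Such vectors exist, including integer ones, because the model is feasible. Suppose inductively that $\pi_j(\hat K)\le\pi_j(K)$ for $j<n$. Then the value $\pi_n(K)$ satisfies the conditions of stage $n$ together with the downstream sums of $\hat K$. The admissible values in Step 1 therefore form a nonempty closed set bounded below, and $\pi_n(\hat K)\le\pi_n(K)$. The same induction applies to integer vectors. □

**[Proof of Theorem 4.1]** In case (a), $g_n=1$ and $I=V$. For integral plans, $b(y)$ is an integer vector, so $U$ is feasible exactly when some integral plan has $b(y)\le U+V$. Rounding up any plan with this property gives an integral one with the same property. By Lemma 4.1, $U=\hat K-V$ is feasible and minimizes every $\pi_n(B(U))$. Lemma 3.1 gives (a).

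For (b), the real version yields a plan with $\pi_n(b(y))\le\pi_n(\hat K)\le m_n$ for all $n$. Apply Lemmas 3.2 and 3.1. □

## APPENDIX 3: Proof of the Upper Bound in Theorem 4.2

**[Proof]** For each $k\ge1$, find by linear programming a plan $y[k]$ that minimizes $\pi_k(b(y))$. The minimum lies in $[1,m_k]$ and is nondecreasing upstream. Round it up to a power of two, $\mu_k$, so that $\mu_k<2m_k$. Stages with equal $\mu$ form a *class*. On a route $R(q)$, the distinct values of $\mu$ sum to less than $2\mu_q$.

Let $L$ and $H$ be the pointwise minimum and maximum of the plans $y[k]$. By (3.2),

$$y^n_t[k]\le D_{t-1}+\mu_k\le L^n_t+\mu_k\qquad(n\in R(k)). \tag{A.2}$$

*Offsets.* Order each class $J$ as $k_1,k_2,\dots$ by the greedy rule for min-sum set cover [7]. That is, choose $k_r$ among the unchosen stages of $J$ to maximize the number $\ell_r$ of stages in $R(k_r)\cap J$ that lie on none of $R(k_1),\dots,R(k_{r-1})$. Then $\sum_r\ell_r=|J|$. Define

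$$a(k_r)=r\,\theta\,\mu_{k_r}/|J|.$$

For $n\in J$, let $r(n)$ be the least $r$ with $n\in R(k_r)$. Put $\kappa(n)=k_{r(n)}$ and $u_n=a(\kappa(n))$.

Fix a stage $q$. If $R(q)\cap J$ is nonempty, it equals $R(q')\cap J$ for some $q'\in J$. By the greedy rule, at most $\ell_r$ of its stages have $r(n)\ge r$. Hence $\sum_{n\in R(q)\cap J}r(n)\le|J|$. Summing over classes gives

$$\sum_{n\in R(q)}u_n\le2\theta\mu_q. \tag{A.3}$$

Let $F=\{k:a(k)<2\mu_q\}$. A class $J$ with value $\mu$ has at most $2\mu_q|J|/(\theta\mu)$ members in $F$. Therefore

$$\sum_{k\in F}\mu_k\le2\mu_qN/\theta\le2\theta\mu_q. \tag{A.4}$$

*The plan.* Put $y^0=D$ and, for $n\ge1$,

$$y^n_t=\min\Big\{H^n_t,\ \ L^n_t+2\mu_n,\ \ \min_{k:\,n\in R(k)}\big(y^n_t[k]+a(k)\big)\Big\}. \tag{A.5}$$

This array does not depend on $q$. Its initial values are $v^n$. Every term has increments in $[0,g_n\beta^n_t]$, and hence so does the minimum. Every term is at least $D_t$. If $s(n)\neq0$, every term is also at least the corresponding term at $s(n)$. Thus $y$ is a plan. By (A.2) and (3.2), $b^n(y)\le3\mu_n$.

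*The bound.* Call $n\in R(q)$, with $s=s(n)$, *exceptional* if one of the following holds:

1. $s=0$ or $\mu_s<\mu_n$;
2. $u_n>\mu_n$;
3. some $k\in F$ has $s\in R(k)$ and $n\notin R(k)$.

Suppose that $n$ is not exceptional, and write $\kappa=\kappa(n)$. Then $\kappa\in F$ and $\mu_\kappa=\mu_n=\mu_s$. By (A.2),

$$y^s_{t-1}[\kappa]+a(\kappa)\le L^s_{t-1}+2\mu_s .$$

So in the minimum defining $y^s_{t-1}$ we may omit the second term and all terms with $k\notin F$.

If that minimum is attained by some $k\in F$, then $n\in R(k)$, and $y^n_t-y^s_{t-1}\le b^n(y[k])$. If it is attained by $H$, then

$$y^n_t-y^s_{t-1}\le y^n_t[\kappa]+u_n-y^s_{t-1}[\kappa]\le b^n(y[\kappa])+u_n .$$

In both cases,

$$b^n(y)\le u_n+\sum_{k\in F:\ n\in R(k)}b^n(y[k]).$$

For exceptional stages we use $b^n(y)\le3\mu_n$. Stages of type 1 contribute at most $6\mu_q$ in total. A stage of type 2 contributes at most $3u_n$. A stage of type 3 but not of type 1 has $\mu_n=\mu_s\le\mu_k$, and each $k$ accounts for at most one such stage of $R(q)$. Adding these bounds and using (A.3) and (A.4), we obtain

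$$\pi_q(b(y))\le6\mu_q+3\sum_{n\in R(q)}u_n+4\sum_{k\in F}\mu_k\le(14\theta+6)\mu_q\le(28\theta+12)m_q .$$

Lemmas 3.2 and 3.1 give the bound on $\rho$. The construction uses $N$ linear programs and polynomially many further operations. □

## APPENDIX 4: Proof of the Upper Bound in Theorem 4.3

**[Proof]** Let $\hat K$ be the output of the real version of the algorithm, and let $y^*$ be a plan with $b(y^*)\le\hat K$. By Lemma 4.1, $\pi_n(\hat K)\le m_n$. We shall enlarge $\hat K$ so that it admits an integral plan.

In this appendix, $\mu_n$ is $m_n$ rounded up to a power of two. Stages with equal $\mu$ again form a class, and $N_n$ denotes the size of the class of $n$.

*Decomposition.* Initially no stage is covered. While some stage $k$ has more than $\theta$ uncovered stages of its own class in $R(k)$, make $k$ a *marker* and declare those stages covered. This creates at most $\theta$ markers. At the end, every route has at most $\theta$ uncovered stages in each class.

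Call $n$ *thin* if all of the following hold:

- $n$ is covered;
- $s(n)\ne0$ and $\mu_{s(n)}=\mu_n$;
- every marker $k$ with $s(n)\in R(k)$ has $n\in R(k)$.

Otherwise call $n$ *thick*. Each marker violates the last requirement at no more than one stage of a given route. Hence a route has at most $2\theta+1$ thick stages in each class. We also have:

(∗) If $n$ is thin and $n'\ne n$ is another supplier of $s(n)$, then $n'$ and all stages upstream of it are thick.

Indeed, if one of them were covered, the route of its marker would contain $s(n)$ but not $n$.

The arcs $(n,s(n))$ with $n$ thin therefore form vertex-disjoint maximal paths, which we call *chains*. Each chain lies in one class. For each chain $\Gamma$, choose an integral plan $y^\Gamma$ minimizing the sum of $b^n$ over the thin stages of $\Gamma$. For these stages put $A^n=b^n(y^\Gamma)$.

By (∗), a route $R(q)$ contains all the thin stages of every chain it meets, with at most one exceptional chain. By the choice of the plans $y^\Gamma$, the sum of $A^n$ over the fully contained chains is at most $m_q$. The exceptional chain contributes at most the value of $m$ at its upstream end, which is at most $\mu_q$. Thus

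$$\sum_{n\in R(q)\text{ thin}}A^n\le2\mu_q .$$

Define

$$K^n=\hat K^n+2\lambda^n+\begin{cases}2\mu_n&\text{if $n$ is thick,}\\[2pt] 2\theta\mu_n/N_n+\theta A^n&\text{if $n$ is thin.}\end{cases}$$

Then

$$\pi_q(K)\le3m_q+4(2\theta+1)\mu_q+4\theta\mu_q+2\theta\mu_q\le(28\theta+11)m_q .$$

By Lemmas A, 3.2 and 3.1, it remains to show that no rounded trace for $K$ fails.

Suppose that one does, and choose one with the least starting period. Every state $(n,t,x)$ in an earlier period then has $x>D_t$. Otherwise we could start at $(0,t,D_t)$, move straight up to $n$, and follow the remaining moves. By monotonicity, that trace would also fail.

*The trace has few down moves.* To a state $(n,t,x)$ assign the potential

$$\varphi=x-y^{*n}_t-\sum_{j\in R(n)}g_j .$$

Initially $\varphi=0$. Up moves and waits do not increase it. A down move from $n$ lowers it by at least $K^n-\hat K^n-g_n-g_{s(n)}$. This is at least $2\mu_n$ if $n$ is thick, and at least $2\theta\mu_n/N_n$ if $n$ is thin.

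Just after a down move from $n$ we have $x>D_t$. By (3.1) and (3.2), it follows that $\varphi>-2m_n\ge-2\mu_n$. Hence there is no down move from a thick stage. Applying the same inequality after the last down move from a class $J$ shows that $J$ has fewer than $|J|/\theta$ down moves. In total there are fewer than $N/\theta\le\theta$ down moves.

Stages in $P(0)$ are thick, so the trace never returns to stage 0. It therefore ends at some $(i,0,x)$ with $x>v^i$. It has at least one down move, since otherwise it would fail for every $K$ and the model would be infeasible. Let $\Gamma$ be the chain containing the last down move. We shall turn the trace into a failing trace for $b(y^\Gamma)$, contradicting Lemma A.

*Removing the down moves outside $\Gamma$.* The arcs used by down moves form vertex-disjoint maximal subpaths of chains, which we call *runs*. Every other arc is crossed at most once, upward. So the trace visits each run in one unbroken stretch, entering at its downstream end. It leaves each run outside $\Gamma$ at the upstream end, because by (∗) any other exit would preclude further down moves.

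Consider such a stretch outside $\Gamma$. Suppose it contains $\ell$ waits, and let $w$ be a stage of the run with least $\gamma$. An arc $(n,s(n))$ of the run that is crossed downward $f_n\ge1$ times is crossed upward $f_n+1$ times. These crossings change $x$ by at most

$$(f_n+1)g_n+f_n\big(g_{s(n)}-K^n\big)\le f_n(3\lambda^n-K^n)\le0,$$

where we used $A^n\ge\lambda^n$. The stretch therefore lowers $x$ by at least $\ell\gamma^w$.

Replace the stretch by moving up to $w$, waiting there $\ell$ times, and moving up to the end of the run. The replacement lowers $x$ by at most $\ell\gamma^w$. The subsequent moves now occur in later periods, but their effect on $x$ is unchanged because capacities are steady.

Do this for every run outside $\Gamma$, removing $f$ down moves in all. Then $f+1\le\theta$. By monotonicity, the new trace ends at $(i,f,x')$ with $x'>v^i$, and all its down moves lie in $\Gamma$.

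*Recovering the $f$ periods.* Now evaluate the moves with $b(y^\Gamma)$ in place of $K$. A down move from $n$ then subtracts $A^n\le K^n$. Replace the last down move, from stage $n$ say, by $f+1$ down moves from $n$ separated by up moves back to $n$. Together they subtract at most $(f+1)A^n\le\theta A^n\le K^n$, and they end on the grid of $s(n)$. The resulting value is thus at least the one given by the original move.

We have obtained a rounded trace for $b(y^\Gamma)$ that ends at $(i,0,x'')$ with $x''\ge x'>v^i$. Since $y^\Gamma$ is an integral plan, this contradicts Lemma A. □
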